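# Learning the Best-Arm Distribution Without Identifying Any Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

In online-within-online bandits, the similarity of the episodes is described by the empirical distribution $\psi$ of their best arms. Existing meta-learners recover $\psi$ by identifying the best arm of each episode, using order $d\log d/\Delta^2$ rounds per episode for $d$ arms and gap $\Delta$. We ask how short the episodes can be if only $\psi$ is wanted. The answer is logarithmic in $d$. For small $\Delta$ and $d\ge\Delta^{-10}$, the critical length is $\Delta^{-3}\log d$ for adversarial losses and $\Delta^{-2}\log d$ for stochastic losses, up to factors polylogarithmic in $1/\Delta$. Above it, $\psi$ is learned by an explicit non-adaptive estimator that touches $O(1/\Delta)$ arms per episode. Below it, no number of episodes helps. We also show that short episodes come at the price of $d^{\Theta(1/\Delta)}$ episodes.

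## 1 Introduction

A meta-learner faces many related tasks and tries to extract what they have in common. Osadchiy, Levy and Meir [1] formalized this for adversarial multi-armed bandits (MAB). Their learner plays $S$ episodes of $T$ rounds on $d$ arms, and the shared structure is the empirical distribution $\psi$ of the per-episode best arms. They assume that each best arm leads every other arm by a gap $\Delta$ in average loss. Their algorithm explores enough to identify each best arm, and then averages the results.

Identification is impossible when $T\ll d$, since most arms are never pulled. Yet this is a natural regime. In the mobile-health application suggested in [1], an episode may be a patient and an arm an intervention. Each patient can try few interventions, but there are many patients, and $\psi_i$ is the fraction of them for whom intervention $i$ is best.

We ask whether $\psi$ can be learned when none of the best arms that it counts can be identified. To our knowledge, this question has not been studied. We give three answers.

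* **An estimator** (Theorem 4.5). Episodes of length $O(\Delta^{-3}\log^2(1/\Delta)\log(d/\Delta))$ suffice for adversarial losses. Length $O(\Delta^{-2}\log(1/\Delta)\log(d/\Delta))$ suffices for stochastic losses.
* **Nearly matching impossibility** (Theorem 5.3). Below $c\Delta^{-3}\log d$ and $c\Delta^{-2}\log d$ respectively, two adversaries induce exactly the same law of observations. Arm 1 is almost always best under one, and almost never under the other.
* **The number of episodes** (Theorem 5.4). The first estimator uses $(d/\Delta)^{O(1/\Delta)}$ episodes, and an exponent of order $1/\Delta$ is necessary.

For example, fix a small gap and let $d$ grow. With $O(\log d)$ rounds per episode and polynomially many episodes, we estimate $\psi$ and its Tsallis entropy to within $O(1/d)$. At that length, any guess of an individual best arm succeeds with probability $O(\log d/d)$ in the worst case.

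## 2 Related work

Osadchiy et al. [1] require $T\ge 56\,d\log d/(3\Delta^2)$, and their identification step follows Abbasi-Yadkori et al. [2]. Balcan et al. [3] assume no gap, but their guarantees concern the estimated best arms. Khodak et al. [4] develop both approaches and again reach the true best arms through identification. Azizi et al. [5] compete with a small set of arms and do not estimate $\psi$. These works bound regret. We study the estimation of $\psi$ itself.

Tian, Kong and Valiant [6] and Vinayak et al. [7] learn the distribution of biases in a population of coins, each tossed $T$ times. They reach resolution $1/T$, although a single coin allows only $1/\sqrt T$. There each individual has one parameter, which is always sampled. Here the target depends on $d$ parameters, almost all of them unsampled.

The closest result is due to Chierichetti et al. [8]. Each user in their model reveals, without noise, a favorite from a slate of items. They show that slates of size $\Theta(\sqrt d)$ are necessary and sufficient to approximate all choice distributions on $d$ items. Halpern, Hossain and Tucker-Foltz [9] show that finding an exact plurality winner needs full rankings. Neither work assumes a gap. We show that the gap of [1] breaks the $\sqrt d$ barrier, even with adversarial bandit feedback.

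We borrow several tools. The smooth step functions come from the classical convolution construction [10, §1.3]. The lower bounds use symmetrization [11], Markov's inequality as in Nisan and Szegedy [12], and the duality between approximation and indistinguishability [13]. Our hard instances resemble Beigel's ODD-MAX-BIT function [14]. The iteration in Lemma 5.2 is modeled on the Lebeau–Robbiano method for the heat equation [15].

## 3 Problem formulation

### 3.1 Online-within-online MAB

There are $d\ge2$ arms and $S$ episodes of $T$ rounds. In round $t$ of episode $s$, the learner picks an arm $y_{s,t}$ and sees only its loss $f_{s,t,y_{s,t}}\in[0,1]$. The adversary is oblivious. We consider two models.

* In the **adversarial model**, which is that of [1], the adversary fixes a table $f_s\in[0,1]^{T\times d}$ for each episode. We set $\mu_{s,i}=\frac1T\sum_t f_{s,t,i}$.
* In the **stochastic model**, the adversary fixes a distribution on $[0,1]^d$ with mean $\mu_s$ for each episode. The rows of $f_s$ are independent draws from it.

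**Assumption 3.1.** Every episode has an arm $j_s^*$ such that $\mu_{s,i}\ge\mu_{s,j_s^*}+\Delta$ for all $i\neq j_s^*$. The value $\Delta\in(0,1/2]$ is known.

**Definition 3.2.** The best-arm distribution is $\psi=\frac1S\sum_s \mathrm e_{j^*_s}$, where $\mathrm e_j$ is the $j$th basis vector.

### 3.2 Learning the best-arm distribution

**Definition 3.3.** A learner *learns $\psi$* if its final output $\hat\psi$ satisfies $\mathbb E\|\hat\psi-\psi\|_1\le1/4$ against every adversary obeying Assumption 3.1. We write $T_{\rm adv}(d,\Delta)$ and $T_{\rm sto}(d,\Delta)$ for the least $T$ at which this is possible for some $S$ in the two models.

For comparison, suppose that in each episode an independent uniformly random arm has loss 0 and the others have loss 1. No learner then names $j_s^*$ with probability above $(T+1)/d$. Identification therefore needs $T=\Omega(d)$ for every $S$.

Throughout, logarithms are natural, $\iota=\sqrt{-1}$, and $\mathbf 1$ is the all-ones vector. We omit $s$ when discussing one episode.

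## 4 Proposed algorithm

We first write the indicator that arm $j$ is best as a smooth function $P_j(\mu)$, each term of which involves few arms. In each episode the learner samples one Fourier mode of one $P_j$ and estimates it. For a target accuracy $\varepsilon\in(0,1)$, set

$$L=\lceil2/\Delta\rceil,\qquad r=\big\lceil\log(100dL^2)+L^{-1}\log(1/\varepsilon)\big\rceil,\qquad N=Lr,$$
$$W=8eNL(1+\log L),\qquad V=e^5W.$$

Thus $N=O\big(\Delta^{-1}\log(d/\Delta)+\log(1/\varepsilon)\big)$.

### 4.1 A product formula for the best arm

**Definition 4.1.** A *step family* consists of real $2\pi$-periodic functions $g_1,\dots,g_L$, where $g_l=1$ in a neighborhood of $[0,(l-1)/L]$ and $g_l=0$ in a neighborhood of $[l/L,1]$. Given a step family, let

$$P_j(x)=\prod_{l=1}^L\Big(1-\big(1-g_l(x_j)\big)\sum_{i\ne j}g_l(x_i)\Big).$$

**Lemma 4.2.** If $\mu$ satisfies Assumption 3.1, then $P_j$ is identically $\mathbb I\{j=j^*\}$ in a neighborhood of $\mu$.

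*Proof.* Let $j=j^*$. For each $l$, either $\mu_j\le(l-1)/L$, or $\mu_i\ge l/L$ for all $i\neq j$. In both cases the $l$th factor equals 1 near $\mu$.

Now let $j\ne j^*$. The interval $[\mu_{j^*},\mu_{j^*}+\Delta]\subseteq[0,1]$ contains some cell $[(l-1)/L,l/L]$. Near $\mu$ we have $g_l(x_{j^*})=1$ and $g_l(x_i)=0$ for every other $i$. So the $l$th factor vanishes. ∎

The other factors may be as large as $d$. We therefore need very smooth steps to control the effect of noise. For $F(x)=\sum_{\omega\in\mathbb Z^d}\hat F(\omega)e^{\iota\langle\omega,x\rangle}$, define

$$\|F\|_*=\sum_\omega|\hat F(\omega)|\,(1+\|\omega\|_1/W)^N .$$

**Lemma 4.3.** There is an explicit step family with $\|P_j\|_*\le e^{3N}$ for all $j$. In particular,

$$\sum_\omega|\hat P_j(\omega)|\le e^{3N},\qquad \sum_\omega|\hat P_j(\omega)|\,(\|\omega\|_1/V)^N\le e^{-2N}.\tag{1}$$

*Proof sketch.* We convolve an indicator with uniform distributions of suitable widths and use submultiplicativity of the norm. See Appendix B.

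### 4.2 Probing an episode

> **Algorithm 1: Fourier probing.** Let $A=\sum_j\sum_{\|\omega\|_1\le V}|\hat P_j(\omega)|$. In each episode $s$, with fresh randomness:
>
> 1. Draw $(j,\omega)$, with $\|\omega\|_1\le V$, with probability $|\hat P_j(\omega)|/A$.
> 2. In each round, independently play $y_t=i$ with probability $|\omega_i|/\|\omega\|_1$. Set $Z_t=\|\omega\|_1\operatorname{sgn}(\omega_{y_t})f_{t,y_t}$. If $\omega=0$, play any arm and set $Z_t=0$.
> 3. Compute $Y$ by one of two rules:
> $$\text{(a)}\quad Y=\prod_{t=1}^T\Big(1+\frac{\iota Z_t}T\Big),\qquad\qquad\text{(b)}\quad Y=\sum_{n=0}^T\frac{\iota^n}{n!}Z_1\cdots Z_n .$$
> 4. Set $X_s=A\operatorname{Re}\big(Y\hat P_j(\omega)/|\hat P_j(\omega)|\big)\,\mathrm e_j$.
>
> Output $\hat\psi=\frac1S\sum_sX_s$.

Each term in the expansion of $P_j$ involves at most $L+1$ coordinates. Hence at most $L+1$ arms are played in an episode.

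Against an adversary, $Y$ can be a badly biased estimate of $e^{\iota\langle\omega,\mu\rangle}$, and the bias depends on unobserved losses. The next lemma shows that these biases cancel across modes.

**Lemma 4.4.** Suppose that rule (a) is used with $T\ge4V^2/N$ in either model, or rule (b) is used with $T\ge e^2V$ in the stochastic model. Then $\|\mathbb EX_s-\mathrm e_{j_s^*}\|_\infty\le e^{-N}$.

*Proof sketch.* Up to a small remainder, the bias under rule (a) is a differential operator applied to $P_j$ at $\mu$. Its coefficients are unknown, but it has no constant term, so it vanishes by Lemma 4.2. See Appendix C.

### 4.3 Estimation error upper bound

**Theorem 4.5 (Upper bound).** Under Assumption 3.1, Algorithm 1 satisfies $\mathbb E\|\hat\psi-\psi\|_1\le\varepsilon$ in each of the following cases.

* With rule (a), in either model, if
$$T\ge 4V^2/N=\Theta\big(N\Delta^{-2}\log^2(1/\Delta)\big)\quad\text{and}\quad S\ge e^{9N}=(d/\Delta)^{O(1/\Delta)}\varepsilon^{-9}.$$
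* With rule (b), in the stochastic model, if
$$T\ge e^2V=\Theta\big(N\Delta^{-1}\log(1/\Delta)\big)\quad\text{and}\quad S\ge e^{3V}.$$

*Proof.* We have $|Z_t|\le V$. Rule (a) therefore gives $|Y|\le e^{V^2/(2T)}\le e^{N/8}$, and rule (b) gives $|Y|\le e^V$. Also $A\le de^{3N}$ and $d\le e^{N/4}$. Since the $X_s$ are independent,

$$\mathbb E\|\hat\psi-\mathbb E\hat\psi\|_1\le\sqrt{d/S}\;A\max|Y|\le e^{27N/8}\max|Y|/\sqrt S\le e^{-N}.$$

For rule (b), the last step uses $V\ge9N$. By Lemma 4.4, the total error is at most $(d+1)e^{-N}\le\varepsilon$. ∎

The theorem also yields the task-similarity measure of [1], the Tsallis entropy $H(\psi)=4(\sum_i\sqrt{\psi_i}-1)$. After negative entries of $\hat\psi$ are set to zero, $|H(\hat\psi)-H(\psi)|\le4\sqrt{d\|\hat\psi-\psi\|_1}$. Taking $\varepsilon=d^{-3}$ gives expected error at most $4/d$ and changes $N$ by only a constant factor.

Most episodes can be left to a regret-minimizing algorithm. With rule (a), probe each episode independently with probability $\rho=e^{9N}/S$. Use $X_s/\rho$ for probed episodes and 0 for the rest. The same error bound holds, and only $e^{9N}$ episodes are probed in expectation, however large $S$ is.

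## 5 Lower bounds

The function $P_j$ is bounded under Assumption 3.1, but it can reach $d^{\Omega(1/\Delta)}$ when many arms tie for first place. We show that the expectation of every successful statistic must do the same. We then show that short episodes cannot produce such growth.

### 5.1 Level configurations

Fix integers $K,M$ and disjoint groups $I_1,\dots,I_K\subseteq\{2,\dots,d\}$ of size $M$. Give each arm $i\in I_k$ a bit $u_i$ and the *level* $(k+1)u_i$. Arm 1 has level 1, and the remaining arms have level 0. Each additional level will lower the average loss by at least $\Delta$.

Let $n_k=\sum_{i\in I_k}u_i$. Call $n\in\{0,\dots,M\}^K$ *admissible* if $n=0$ or its last nonzero coordinate equals 1. For admissible $n$, a single arm has the highest level. That arm is arm 1 exactly when $n=0$.

Write $\partial_kp(n)=p(n+\mathrm e_k)-p(n)$.

**Lemma 5.1.** Let $p$ be a real polynomial of degree at most $D$ in $K$ variables, and let $4D^2/M\le\lambda\le1/4$. Suppose that $|p|\le1$ at all admissible points and $p(0)-p(\mathrm e_1)\ge4\lambda$. Then $\deg p\ge K$ and

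$$\max_{n\in\{0,\dots,M\}^K}|p(n)|\ge\lambda^{-(K-1)}.$$

*Proof sketch.* A lone arm at a high level makes all lower coordinates unconstrained. This forces successive mixed differences of $p$ at 0 to nearly cancel, so none of them can be small. See Appendix D.

### 5.2 Growth at ties

Call a function $F$ of a table *observable* if it is a real linear combination of monomials $\prod_{t\in R}f_{t,i_t}$, where $R\subseteq\{1,\dots,T\}$. Such a function is affine in each row.

On binary tables, the probability of any transcript of an episode is observable. Indeed, it is a factor determined by the learner times a product of terms $f_{t,y_t}$ or $1-f_{t,y_t}$, one per round.

Call a binary table *$G$-separated* if one column sum is smaller than all the others by at least $G$.

**Lemma 5.2.** There are absolute constants $c_1,C_2>0$ with the following property. Let $G$ be an integer with $\log d\le G\le c_1T$. One can fix at most $T/2$ rows, called the *filler*, so that:

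1. Each filler row is binary or equals $\frac12\mathbf 1$, and all columns of the filler have the same sum.
2. If $F$ is observable and $|F|\le1$ on all $G$-separated tables, then
$$|F(f)|\le\exp\big(C_2(1+G^2/T)\big)$$
for every table $f$ that completes the filler with binary rows.

*Proof sketch.* An error-correcting code gives the crude bound $e^{O(G)}$. Each further block of rows $\frac12\mathbf 1$ replaces the current bound by its square root. To prove this, we tilt the block in favor of a leading arm and extrapolate back. See Appendix E.

### 5.3 Episode length and number of episodes

**Theorem 5.3 (Episode length).** There are absolute constants $c,\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$ and $d\ge\Delta^{-10}$. Suppose that

* $T\le c\Delta^{-3}\log d$ in the adversarial model, or
* $T\le c\Delta^{-2}\log d$ in the stochastic model.

Then there are distributions $\nu,\nu'$ on episodes satisfying Assumption 3.1 with

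$$\nu(j^*=1)-\nu'(j^*=1)\ge1-4d^{-1/4}.$$

For every learner and every $S$, independent episodes from $\nu$ and from $\nu'$ give identically distributed transcripts. Consequently, some adversary forces $\mathbb E|\hat\psi_1-\psi_1|\ge\frac12-2d^{-1/4}$.

*Proof sketch.* Otherwise, duality gives a bounded observable function that detects whether arm 1 is best. By Lemma 5.1 it reaches $d^{\Omega(1/\Delta)}$ at a tie. By Lemma 5.2 it is at most $e^{O(1+\Delta^2T)}$ there. For stochastic losses the corresponding bound is $e^{O(\Delta T)}$. See Appendix F.

Note that the constant guess $\hat\psi_1=1/2$ already has error at most $1/2$.

**Theorem 5.4 (Number of episodes).** Let $\Delta\le1/3$ and $d>64\Delta^{-3}$. In either model, learning $\psi$ requires

$$S>\frac18\Big(\frac{\Delta^2d}{350\,T}\Big)^{\lfloor1/\Delta\rfloor-1}.$$

*Proof sketch.* The degree bound in Lemma 5.1 gives two adversaries that look the same until the learner finds $\lfloor1/\Delta\rfloor-1$ hidden arms in one episode. See Appendix G.

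Combining Theorems 4.5, 5.3 and 5.4 gives the following.

**Corollary 5.5.** For sufficiently small $\Delta$ and $d\ge\Delta^{-10}$, the critical lengths obey Table 1. If $T$ lies between the adversarial upper bound in the table and $d^{2/3}$, then the least number of episodes that allows learning $\psi$ is $d^{\Theta(1/\Delta)}$ in both models.

**Table 1.** Rounds per episode, up to absolute constants.

| Goal | Necessary | Sufficient |
|---|---|---|
| Identify each best arm | $d$ | $\Delta^{-2}\,d\log d$ [1] |
| Learn $\psi$, adversarial ($T_{\rm adv}$) | $\Delta^{-3}\log d$ | $\Delta^{-3}\log^2(1/\Delta)\log d$ |
| Learn $\psi$, stochastic ($T_{\rm sto}$) | $\Delta^{-2}\log d$ | $\Delta^{-2}\log(1/\Delta)\log d$ |

**Remark 5.6.** Uniqueness of the best arm is essential. A relaxation suggested in [1] only separates a set of good arms from the rest. Under that relaxation, estimating how often arm 1 is optimal needs $T=\Omega(\sqrt d)$.

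To see this, take $K=1$, $M=d-1$ and constant losses $1-\Delta\cdot\text{level}$. Every $u$ is now allowed, and transcript probabilities have degree at most $T$ in $u$. Facts A.1, A.3 and A.4 below give the claim. This is the approximate-degree barrier of [12], which is also the rate in [8].

## 6 Summary

Under the gap assumption of [1], the best-arm distribution can be learned from episodes whose length is logarithmic in the number of arms, while identification needs linear length. For $d\ge\Delta^{-10}$ and small $\Delta$, we determined the critical length up to factors polylogarithmic in $1/\Delta$. Up to those factors, adversarial losses cost $1/\Delta$ times as many rounds as stochastic ones.

We did not optimize the constants, and we claim no new regret bound. Open questions include the remaining powers of $\log(1/\Delta)$, the regime $d<\Delta^{-10}$, and the optimal number of episodes at the shortest stochastic length.

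## References

1. I. Osadchiy, K. Y. Levy, R. Meir. Online meta-learning in adversarial multi-armed bandits. arXiv:2205.15921, 2022.
2. Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018.
3. M.-F. Balcan, K. Harris, M. Khodak, Z. S. Wu. Meta-learning adversarial bandits. arXiv:2205.14128, 2022.
4. M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Y. Levy, R. Meir, Z. S. Wu. Meta-learning adversarial bandit algorithms. NeurIPS, 2023.
5. M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
6. K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.
7. R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
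8. F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Tight bounds for learning RUMs from small slates. NeurIPS, 2024.
9. D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.
10. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
11. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
12. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.
13. A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
14. R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 1994.
15. G. Lebeau, L. Robbiano. Contrôle exact de l'équation de la chaleur. *Communications in Partial Differential Equations* 20, 1995.

## Appendix A: Standard facts

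**Fact A.1 (Markov's inequality on a grid).** Let $q$ be a real polynomial of degree at most $D$ in $k$ variables, and let $M\ge2D^2$. Then

$$|\partial_1\cdots\partial_kq(0)|\le(4D^2/M)^k\max_{\{0,\dots,M\}^k}|q|.$$

*Proof.* Take $k=1$ and suppose $|q|\le1$ on the grid. Let $Q=\max_{[0,M]}|q|$. Markov's inequality gives $|q'|\le2D^2Q/M$ on $[0,M]$. Hence $Q\le1+D^2Q/M$, so $Q\le2$ and $|q(1)-q(0)|\le4D^2/M$. For larger $k$, apply this to one variable at a time. ∎

**Fact A.2 (Chebyshev's extrapolation bound).** If a real polynomial $q$ of degree at most $D$ satisfies $|q|\le1$ on $[a,b]$, where $0<a<b$, then

$$|q(0)|\le\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^D.$$

**Fact A.3 (Symmetrization).** Average a polynomial of degree at most $D$ in the bits $u$ over all $u$ with given counts $n$. The result is a polynomial of degree at most $D$ in $n$.

*Proof.* A multilinear monomial with $a_k$ variables in $I_k$ averages to $\prod_k\binom{n_k}{a_k}/\binom M{a_k}$. ∎

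**Fact A.4 (Duality).** Let $\mathcal G$ be a compact metric space, partitioned into nonempty closed sets $\mathcal G_0$ and $\mathcal G_1$. Let $\mathcal O$ be a linear space of continuous real functions on $\mathcal G$ that contains the constants, and let $0<\gamma<1$. At least one of the following holds.

1. Some $F\in\mathcal O$ has $|F|\le1$ on $\mathcal G$ and $\min_{\mathcal G_1}F-\max_{\mathcal G_0}F\ge\gamma$.
2. There are distributions $\nu,\nu'$ on $\mathcal G$ with equal expectations on $\mathcal O$ and $\nu(\mathcal G_1)-\nu'(\mathcal G_1)\ge1-\gamma$.

*Proof.* Let $\sigma$ equal $1$ on $\mathcal G_1$ and $-1$ on $\mathcal G_0$. If $\|\sigma-F\|_\infty\le1-\gamma$ for some $F\in\mathcal O$, then $F/2$ satisfies the first alternative.

Otherwise, the Hahn–Banach and Riesz theorems give a signed measure $\xi$ of norm 2 that annihilates $\mathcal O$ and has $\int\sigma\,d\xi\ge2(1-\gamma)$. Its total mass is zero. Its positive and negative parts are the required distributions. ∎

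## Appendix B: Smooth steps (proof of Lemma 4.3)

Let $a=1/(8L(1+\log L))$, so that $W=eN/a$. Let $\kappa$ be the convolution of $N+1$ centered uniform distributions. One has half-width $1/(8L)$, and the others have half-widths $a/\max(n,r)$ for $n=1,\dots,N$. The half-widths sum to at most

$$\frac1{8L}+a\big(1+\log(N/r)\big)=\frac1{4L}.$$

Let $g_l$ be the convolution of $\kappa$ with the $2\pi$-periodic indicator of $[-1,(l-\frac12)/L]$. These functions form a step family.

We have $|\hat g_l(0)|\le1$. For an integer $\omega\ne0$, put $v=a|\omega|/e=N|\omega|/W$. A uniform distribution of half-width $h$ has Fourier transform bounded by $\min\{1,1/(h|\omega|)\}$. Therefore

$$|\hat g_l(\omega)|\le\frac{8L}{\pi\omega^2}\,\Pi(v),\qquad \Pi(v)=\prod_{n=1}^N\min\Big\{1,\frac{\max(n,r)}{ev}\Big\}.$$

We claim that $\Pi(v)(1+v/N)^N\le e^r$.

* If $v\le r$, this follows from $\Pi(v)\le1$ and $(1+v/N)^N\le e^v$.
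* If $r<v\le N$, the first $\lfloor v\rfloor$ factors of $\Pi(v)$ are at most $1/e$. The left side is then at most $e$.
* If $v>N$, the left side is at most $(N/(ev))^N(2v/N)^N\le1$.

Summing over $\omega$ gives $\|g_l\|_*\le1+\frac{8\pi}3Le^r\le9Le^r$.

The norm $\|\cdot\|_*$ is submultiplicative, because

$$1+\|\omega+\omega'\|_1/W\le(1+\|\omega\|_1/W)(1+\|\omega'\|_1/W).$$

So each factor of $P_j$ has norm at most

$$1+(1+9Le^r)\cdot9dLe^r\le100dL^2e^{2r}\le e^{3r}.$$

Hence $\|P_j\|_*\le e^{3N}$. Finally, (1) follows from $W/V=e^{-5}$. ∎

## Appendix C: Bias of a probe (proof of Lemma 4.4)

The $j$th coordinate of $\mathbb EX_s$ is the real part of

$$E_j=\sum_{\|\omega\|_1\le V}\hat P_j(\omega)\,\mathbb E[Y\mid\omega].$$

By Lemma 4.2, it suffices to show that $|E_j-P_j(\mu)|\le e^{-N}$.

**Rule (a).** Let $\alpha_t=\langle\omega,f_t\rangle/T$ in the adversarial model, and $\alpha_t=\langle\omega,\mu\rangle/T$ in the stochastic model. Given $\omega$, the $Z_t$ are independent with means $T\alpha_t$. Since $\sum_t\alpha_t=\langle\omega,\mu\rangle$,

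$$\mathbb E[Y\mid\omega]=e^{\iota\langle\omega,\mu\rangle}\Phi_\omega(1),\qquad \Phi_\omega(z)=\prod_t(1+\iota z\alpha_t)e^{-\iota z\alpha_t}=\sum_{n\ge0}m_n(\omega)z^n .$$

Here $m_0=1$, and $m_n$ is a homogeneous polynomial of degree $n$ in $\omega$.

For every complex $w$,

$$|(1+w)e^{-w}|^2=(1+2\operatorname{Re}w+|w|^2)e^{-2\operatorname{Re}w}\le e^{|w|^2}.$$

Also $\sum_t\alpha_t^2\le\|\omega\|_1^2/T$. For $\omega\neq0$, it follows that $|\Phi_\omega(z)|\le e^{2V^2/T}\le e^{N/2}$ on the circle $|z|=2V/\|\omega\|_1$. Cauchy's estimate gives

$$|m_n(\omega)|\le e^{N/2}\,2^{-n}(\|\omega\|_1/V)^n .$$

Sum this over $n\ge N$ when $\|\omega\|_1\le V$, and over $n<N$ otherwise. For every $\omega$, including trivially $\omega=0$, we obtain

$$\Big|\mathbb I\{\|\omega\|_1\le V\}\,\Phi_\omega(1)-\sum_{n<N}m_n(\omega)\Big|\le2e^{N/2}(\|\omega\|_1/V)^N.\tag{2}$$

Since $\|P_j\|_*<\infty$, the Fourier series of $P_j$ can be differentiated $N$ times term by term. Thus

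$$\sum_\omega\hat P_j(\omega)e^{\iota\langle\omega,\mu\rangle}\sum_{n<N}m_n(\omega)=\sum_{n<N}\big(m_n(-\iota\nabla)P_j\big)(\mu)=P_j(\mu).$$

The last equality holds because $P_j$ is constant near $\mu$. Combining this with (1) and (2) gives $|E_j-P_j(\mu)|\le2e^{-3N/2}\le e^{-N}$.

**Rule (b).** Here $\mathbb E[Y\mid\omega]=\sum_{n\le T}(\iota\langle\omega,\mu\rangle)^n/n!$. For $\|\omega\|_1\le V$, this differs from $e^{\iota\langle\omega,\mu\rangle}$ by at most $V^{T+1}/(T+1)!\le e^{-T}\le e^{-5N}$. By (1), the retained modes and the omitted modes each contribute an error of at most $e^{-2N}$. ∎

## Appendix D: Polynomials on admissible points (proof of Lemma 5.1)

Let $b_k=\partial_1\cdots\partial_kp(0)$, so that $|b_1|\ge4\lambda$. For $1\le k<K$,

$$b_k+b_{k+1}=\partial_1\cdots\partial_kp(\mathrm e_{k+1}).$$

Every grid point $(n_1,\dots,n_k,1,0,\dots,0)$ is admissible. Fact A.1 therefore gives $|b_k+b_{k+1}|\le\lambda^k$. Hence

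$$|b_K|\ge4\lambda-\sum_{k\ge1}\lambda^k\ge\lambda .$$

Since $b_K\ne0$, the degree of $p$ is at least $K$. Applying Fact A.1 on the whole grid gives $\lambda\le|b_K|\le\lambda^K\max|p|$. ∎

## Appendix E: Growth at ties (proof of Lemma 5.2)

Set $C_1=288^2e^{14}$, $c_1=1/(16C_1)$ and $C_2=48C_1$.

Call the row $\frac12\mathbf 1$ *neutral*. Since $F$ is affine in each row, its value on a table with neutral rows is an average over tables in which those rows are all-zero or all-one. Such rows do not change the differences between column sums.

**The code block.** By Hoeffding's inequality, two uniformly random binary words of length $8G$ are at distance less than $G$ with probability at most $e^{-9G/4}\le d^{-2}$. So there exist $d$ such words with pairwise distances at least $G$.

Stack each word on its complement, and use the results as the columns of a $16G\times d$ block. Every column has sum $8G$. For any $i\ne i'$, at least $G$ rows $x$ of the block have $x_i=1$ and $x_{i'}=0$.

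For $0\le n\le T-16G$, let $B(n)$ be the maximum of $|F|$ over tables consisting of the code block, then $T-16G-n$ arbitrary binary rows, then $n$ neutral rows.

**Step 1: $B(0)\le e^{9G}$.** Take such a table with $n=0$, and let column $i$ have the smallest sum. Write each of the $8G$ code rows with $x_i=1$ as the affine combination

$$x=(x-\mathrm e_i)+\mathbf 1-(\mathbf 1-\mathrm e_i).$$

This expresses the value of $F$ as a signed sum of its values on $3^{8G}$ binary tables.

Fix $i'\ne i$. None of the three replacement rows decreases $x_{i'}-x_i$, and each increases it by at least 1 when $x_{i'}=0$. All the resulting tables are therefore $G$-separated. So $B(0)\le3^{8G}\le e^{9G}$.

**Step 2: taking a square root.** Let $D,m$ be integers with $1\le D\le3G$, $m\ge C_1G^2/D$ and $n+m\le T-16G$. We claim that

$$B(n)\le e^{6D}\quad\Longrightarrow\quad B(n+m)\le e^{3D}.\tag{3}$$

Take a table in the definition of $B(n+m)$, and let column $i$ have the smallest sum. Replace its first $m$ neutral rows by

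$$\tfrac12\mathbf 1+z_t\big(\tfrac12\mathbf 1-\mathrm e_i\big),\qquad t=1,\dots,m.$$

Let $q(z)$ be the resulting value of $F$. It is affine in each $z_t$, and we must bound $q(0)$.

The choices $z_t=1$ and $z_t=-1$ give the binary rows $\mathbf 1-\mathrm e_i$ and $\mathrm e_i$. Hence $|q|\le e^{6D}$ on $\{\pm1\}^m$, and therefore on $[-1,1]^m$. If $z\in\{0,1\}^m$ has at least $G$ ones, then $q(z)$ is an average of values of $F$ on $G$-separated tables, so $|q(z)|\le1$.

Let $\varphi(\zeta)=q(\zeta,\dots,\zeta)$ and $\zeta_0=144G/m$. Then $2\zeta_0\le864/C_1<1$. For $\zeta\in[\zeta_0,2\zeta_0]$, we have $\varphi(\zeta)=\mathbb Eq(z)$ with independent $z_t\sim\mathrm{Bernoulli}(\zeta)$. By the Chernoff bound, fewer than $G$ ones occur with probability at most $e^{-m\zeta/8}\le e^{-18G}\le e^{-6D}$. Thus

$$|\varphi|\le2\quad\text{on }[\zeta_0,2\zeta_0].\tag{4}$$

For complex $\zeta$, we have $\varphi(\zeta)=\sum_{z\in\{\pm1\}^m}q(z)\prod_t\frac{1+z_t\zeta}2$. Consequently,

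$$|\varphi(\zeta)|\le e^{6D}\Big(\frac{|1+\zeta|+|1-\zeta|}2\Big)^m\le e^{6D}(1+|\zeta|^2)^{m/2}.$$

On the circle of radius $R=\sqrt{2D/m}$, this is at most $e^{7D}$. Moreover,

$$(2\zeta_0/R)^2=\frac{288^2G^2}{2Dm}\le e^{-14}.$$

By Cauchy's estimate, $\varphi$ differs from its degree-$D$ Taylor polynomial at 0 by at most $e^{7D}\sum_{k>D}e^{-7k}\le1$ on $[0,2\zeta_0]$. By (4), that polynomial is bounded by 3 on $[\zeta_0,2\zeta_0]$. Fact A.2 now gives $|\varphi(0)|\le3\cdot6^D\le e^{3D}$, which proves (3).

**Step 3: iteration.** Let $D_0=\lceil16C_1G^2/T\rceil\le G$ and $D_k=2^kD_0$. Let $J$ be the least index with $D_J\ge3G/2$, so that $D_J\le3G$. For $k\le J$, put $m_k=\lceil C_1G^2/D_k\rceil\le2C_1G^2/D_k$. Then

$$n^*=\sum_{k=0}^Jm_k\le4C_1G^2/D_0\le T/4 .$$

Step 1 gives $B(0)\le e^{6D_J}$. Apply (3) with $(D_k,m_k)$ for $k=J,J-1,\dots,0$. Since $3D_k=6D_{k-1}$, we obtain

$$B(n^*)\le e^{3D_0}\le\exp\big(C_2(1+G^2/T)\big).$$

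The filler consists of the code block and $n^*$ neutral rows. It does not depend on $F$, and it has $16G+n^*\le T/2$ rows. ∎

## Appendix F: Proof of Theorem 5.3

Take $c=1/(320C_2)$, and then take $\Delta_0$ sufficiently small. Set

$$K=\lfloor1/(8\Delta)\rfloor,\qquad M=\lfloor(d-1)/K\rfloor\ge\Delta d,\qquad\lambda=d^{-1/4}<1/4 .$$

Then $K-1\ge1/(10\Delta)$ and $K+1\le1/(4\Delta)$. Using $\Delta^{-7}\le d^{0.7}$ and $\log d\le40d^{1/40}$, we have in both models

$$4T^2/M\le4c^2\Delta^{-7}(\log d)^2/d\le\lambda .$$

So any polynomial $p$ of degree at most $T$ that satisfies the hypotheses of Lemma 5.1 obeys

$$\log\max_{\{0,\dots,M\}^K}|p|\ge\frac{\log d}{40\Delta}.\tag{5}$$

We apply Fact A.4 with $\gamma=4\lambda$, where $\mathcal G_1$ consists of the instances whose best arm is 1. In each model we rule out the first alternative.

**Adversarial losses.** Let $T_1=c\Delta^{-3}\log d$, and first assume $T_1/2\le T\le T_1$. Then $G=\lceil\Delta T\rceil$ satisfies $\log d\le G\le2\Delta T\le c_1T$. Let $\mathcal G$ be the set of $G$-separated tables, and let $\mathcal O$ be the space of observable functions. Suppose that $F$ satisfies the first alternative.

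Given $u$, complete the filler of Lemma 5.2 as follows. An arm of level $\ell$ has loss 0 in the first $\ell G$ free rows, and loss 1 in the other free rows. There is room, since $(K+1)G\le T/2$.

Each entry of this table is constant or an affine function of one bit. So the value of $F$ has degree at most $T$ in $u$. Let $p$ be its symmetrization.

For admissible $n$, the value $p(n)$ is an average of values of $F$ on $\mathcal G$. The tables involved lie in $\mathcal G_1$ if $n=0$, and in $\mathcal G_0$ otherwise. Thus $p$ satisfies the hypotheses of Lemma 5.1. But Lemma 5.2 gives

$$\log\max|p|\le C_2(1+4\Delta^2T)\le C_2+\frac{\log d}{80\Delta},$$

which contradicts (5).

The second alternative therefore supplies $\nu$ and $\nu'$. Given any history of earlier episodes, every transcript of the current episode has the same probability under both. By induction over episodes, the full transcripts have the same law.

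If $T<T_1/2$, choose an integer $k$ with $kT\in[T_1/2,T_1]$. Take the distributions for length $kT$, and average each consecutive block of $k$ rows. This preserves $\mu$. Any learner on the averaged tables can be simulated on the original tables by repeating each arm $k$ times. The two distributions thus remain indistinguishable.

**Stochastic losses.** Use Bernoulli losses, and let $\mathcal G\subseteq[0,1]^d$ be the set of mean vectors satisfying Assumption 3.1. Transcript probabilities lie in the space $\mathcal O$ of polynomials of degree at most $T$. Suppose that $F$ satisfies the first alternative.

Give an arm of level $\ell$ the mean $\frac34-\ell\Delta\in[\frac12,\frac34]$. As before, the symmetrization $p$ obeys (5).

If one of these mean vectors $\mu$ is outside $\mathcal G$, then two arms $i,i'$ tie for its minimum. In that case $\mu\pm x(\mathrm e_i-\mathrm e_{i'})\in\mathcal G$ for $\Delta\le x\le1/4$. The average of $F$ at these two points is a polynomial of degree at most $T/2$ in $x^2$. It is bounded by 1 for $x^2\in[\Delta^2,1/16]$. By Fact A.2,

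$$|F(\mu)|\le\Big(\frac{1+4\Delta}{1-4\Delta}\Big)^{T/2}\le e^{8\Delta T}.$$

Hence $\log\max|p|\le8c\Delta^{-1}\log d$, which contradicts (5). The second alternative again supplies $\nu$ and $\nu'$.

**Estimation error.** We may assume $\hat\psi_1\in[0,1]$. Its mean is the same under both distributions, while the means of $\psi_1$ differ by at least $1-4\lambda$. The two expected errors therefore sum to at least $1-4\lambda$. Some fixed sequence of episodes then forces error at least $\frac12-2\lambda$. ∎

## Appendix G: Proof of Theorem 5.4

Assume $T<d$, since otherwise the claim is trivial. Set $K=\lfloor1/\Delta\rfloor-1$ and $M=64K^2$, so that $KM\le d-1$.

Apply Fact A.4 to the admissible vectors, with $\mathcal G_1=\{0\}$, $\gamma=1/4$, and the polynomials of degree less than $K$. Lemma 5.1, with $D=K$ and $\lambda=1/16$, excludes the first alternative. We obtain distributions $\nu,\nu'$ with equal moments of degree less than $K$ and $\nu(0)-\nu'(0)\ge3/4$.

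Generate each episode independently as follows.

1. Draw $n$ from $\nu$, or from $\nu'$ for the second adversary.
2. Draw $u$ uniformly among the bit vectors with counts $n$.
3. Assign the $KM$ bits to arms in $\{2,\dots,d\}$ by an independent uniform injection. Call these arms *marked*.
4. Give every arm the constant loss $1-\Delta\cdot\text{level}$.

Such an episode is valid in both models. By Fact A.3, any $K-1$ bits have the same joint law under the two adversaries.

Whenever the learner pulls an arm, also reveal which bit, if any, is assigned to it. Stop the game as soon as a $K$th distinct marked arm is pulled within one episode, before its loss is shown. The stopped transcript involves at most $K-1$ bits from each episode, so it has the same law under both adversaries. The total variation distance between the full transcripts is thus at most the probability of stopping.

Given the history, the unpulled arms in $\{2,\dots,d\}$ are exchangeable. The marks of newly pulled arms are therefore sampled without replacement. By a union bound, the probability of stopping in a given episode is at most

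$$\binom TK\Big(\frac{KM}{d-1}\Big)^K\le\Big(\frac{64eK^2T}{d-1}\Big)^K\le\Big(\frac{350\,T}{\Delta^2d}\Big)^K .$$

If $S$ violates the claimed bound, the total variation distance is at most $1/8$. For $\hat\psi_1\in[0,1]$, the two expected errors then sum to at least $\frac34-\frac18>\frac12$. One of them exceeds $1/4$, so the learner does not learn $\psi$. ∎
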